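# Reachability Under Many Hidden Variables: A Mean-Field Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we study the most reliable path problem of Chang and Amir with $k$ hidden bits, where each edge depends on at most a fixed number $r\ge2$ of the bits. Their algorithm finds a path of reliability $OPT^{\alpha}$ in time doubly exponential in $k$. We show that, up to polynomial factors, time $k^{O(k)}$ suffices for every fixed $\alpha>1$, provided the conditional probabilities of the prior are bounded away from zero. For independent fair bits we determine where further improvement becomes possible. Let $\alpha_r$ be the worst-case factor by which the naive mean-field bound overestimates the negative log-reliability of a path. For $\alpha>\alpha_r$, time $2^{O(k)}$ suffices. For $\alpha<\alpha_r$, time $k^{\Omega(k)}$ is necessary under the Exponential Time Hypothesis. We prove that $\alpha_r=\Theta(2^r)$. When all conditional failure probabilities are 0 or 1, the threshold is exactly $-1/\log_2(1-2^{-r})$, which is $2.409\ldots$ for $r=2$. Under the same hypothesis, demanding a constant fraction of $OPT$, or allowing very biased bits, forces time $2^{\Omega(k^r)}$.

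## 1 INTRODUCTION

In this paper we ask how much the structure of a hidden state can help in finding reliable paths. In the model of [Chang and Amir, 2007], the edges of a directed acyclic graph fail independently given a hidden variable with $d$ values. If the best path survives with probability $OPT$, their Theorem 4.6 finds a path that survives with probability at least $OPT^{1+\epsilon}$, for $0<\epsilon<1$, in time exponential in $d$.

In applications the hidden state usually has many components, such as power supplies or software versions, and each link depends on only a few of them. Merging $k$ binary components into one variable gives $d=2^k$ and a doubly exponential running time. In their Section 4.3, Chang and Amir suggest that such structure can be exploited, possibly even when the prior is a general graphical model.

We give matching bounds for the case where each edge depends on at most $r$ hidden bits. For every fixed $\alpha>1$, reliability $OPT^\alpha$ can be reached with $k^{O(k)}$ shortest-path computations (Theorem 4.4). The prior may be any distribution in which each bit, given all the others, takes each value with probability at least a fixed $\delta>0$.

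Under the Exponential Time Hypothesis (ETH), this bound is limited in three ways. First, for fair bits it is optimal, up to the constant in the exponent, whenever $\alpha$ is below the worst-case error $\alpha_r$ of the mean-field approximation (Theorem 3.1). Above $\alpha_r$, mean field itself gives a single-exponential algorithm (Proposition 4.2). Since $\alpha_r>2.4$, the lower bound covers the whole range of $\epsilon$ considered by Chang and Amir. Second, the guarantee cannot be strengthened to a constant fraction of $OPT$. Third, the condition on the prior cannot be dropped. Either change forces time $2^{\Omega(k^r)}$ (Theorem 3.4).

The closest models we know are minimum label paths [Hassin et al., 2007], a special case of $r=1$, and routing in interdependent networks [Zhang and Modiano, 2017], where a node fails when all its suppliers fail. That work concerns polynomial-time approximation, and we know of no earlier tight bound in terms of $k$ for $r\ge2$. Our problem is a form of marginal MAP, for which variational methods are developed in [Liu and Ihler, 2013]. Lower bounds of the form $k^{\Omega(k)}$ for exact problems appear in [Lokshtanov et al., 2018], and oracle lower bounds for exponential-time approximation in [Esmer et al., 2022].

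Our proofs adapt several known ideas. Obtaining approximation gaps from protocols with little communication follows [Abboud et al., 2017, Karthik et al., 2019]; see also [Guruswami et al., 2024]. Lemma 3.3 uses the pinning method [Montanari, 2008, Raghavendra and Tan, 2012] and is related to the mean-field bounds of [Basak and Mukherjee, 2017, Jain et al., 2019]. Lemma 4.3 is an analogue, for distributions and relative entropy, of the sparsification lemma of [Impagliazzo et al., 2001], from which we take the idea of branching on sunflowers.

## 2 DEFINITIONS

A *network* is a directed acyclic graph with a source and a sink, together with a prior $p$ on hidden states $x\in\{0,1\}^k$. Each edge $e$ has a rational survival probability $s_e(x)$ that depends on at most $r$ bits of $x$ and is given as a table. Edges fail independently given $x$. The *reliability* of a source-sink path $\pi$ is $\mathbb E_p\prod_{e\in\pi}s_e(x)$, and $OPT$ is the largest reliability. A network is *zero-one* if every $s_e(x)$ is 0 or 1.

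The prior is *fair* if it is uniform. It is *$\delta$-balanced* if each bit takes each value with probability at least $\delta$, given any values of the other bits. For example, a Markov random field of bounded degree with bounded log-potentials is $\delta$-balanced for a constant $\delta$, whatever its treewidth.

We write poly for a polynomial in the input length, and treat $r$, $\alpha$ and $\delta$ as constants. We assume that $p$ is rational and can be tabulated in time $2^{O(k)}\,\mathrm{poly}$. The reliability of a given path can then be computed within the same bound.

A *term* $T$ is a conjunction of at most $r$ literals on distinct variables. We identify it with its set of literals. A *local cost* is a function
$$c=\sum_T c_T\mathbf 1_T,\qquad c_T\in[0,\infty],$$
where $0\cdot\infty=0$. Each path has the local cost $c_\pi=-\sum_{e\in\pi}\ln s_e$. Conversely, a local cost is realized, up to rounding, by a chain with one edge per term. Put
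$$F(c)=-\ln \mathbb E_p\,e^{-c}.$$
If $c^*$ is the cost of an optimal path, then $\pi$ has reliability at least $OPT^\alpha$ exactly when $F(c_\pi)\le\alpha F(c^*)$.

Let $D(q)$ be the relative entropy of a distribution $q$ with respect to $p$, and let $h$ be the binary entropy function, both in nats. The Gibbs variational principle states that
$$F(c)=\min_q\,\{\mathbb E_q c+D(q)\}.\tag{1}$$
For the fair prior, let $M(c)$ be the same minimum taken over product distributions only. This is the naive mean-field bound. Define
$$\alpha_r=\sup\frac{M(c)}{F(c)},\qquad \beta_r=\frac{\ln2}{-\ln(1-2^{-r})},$$
where the supremum is over all $k$ and all local costs with $0<F(c)<\infty$. A single term with $r$ literals and infinite weight has $F=-\ln(1-2^{-r})$ and $M=\ln2$. Hence $\alpha_r\ge\beta_r$. We have $\beta_2=2.409\ldots$ and $\beta_3=5.190\ldots$.

ETH states that, for some $\zeta>0$, 3-SAT on $N$ variables cannot be decided in time $O(2^{\zeta N})$. All algorithms and reductions in this paper are deterministic.

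## 3 RESULTS

In this section we prove the lower bounds and then estimate $\alpha_r$. The prior is fair except in Theorem 3.4(b).

### 3.1 HARDNESS

**Theorem 3.1.** *Assume ETH. For every $r\ge2$ and $1\le\alpha<\alpha_r$ there is a $\kappa>0$ such that no algorithm finds a path of reliability at least $OPT^\alpha$ in time $k^{\kappa k}\,\mathrm{poly}$, even in series-parallel networks with a fair prior. If $\alpha<\beta_r$, this also holds for zero-one networks.*

The idea is to take a small cost on which mean field does badly, and to encode a truth assignment by the way copies of this cost are arranged on the hidden bits. A satisfying assignment lets a path use one arrangement throughout. If there is none, every path must mix many arrangements, and mixing raises $F$ almost to the mean-field value. The first lemma forces the mixing.

**Lemma 3.2.** *Let $g\ge2$ and $1/s\ge2$ be powers of two, and let $Q=g/s$. Suppose a 3-CNF formula on $N$ variables is given, with $N$ large in terms of $g$ and $s$. In time $2^{O(N/g)}$, with an absolute implied constant, one can construct an alphabet $\Sigma$ with $2^{N/g}\le|\Sigma|\le Q2^{N/g}$ and a series-parallel graph with the following properties.*

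*Each edge is either blocked, or carries a label $(\xi,a)\in[Q]\times\Sigma$ and a positive weight. For a source-sink path without blocked edges, let $\mu_\xi(a)$ be the total weight of its edges labelled $(\xi,a)$. Then each $\mu_\xi$ is a probability distribution on $\Sigma$, and:*

1. *If the formula is satisfiable, some such path makes every $\mu_\xi$ a point mass.*
2. *Otherwise, every such path has $\frac1Q\sum_\xi\max_a\mu_\xi(a)\le2s$.*

Given local costs $c_{\xi,a}$, we turn this graph into a network. Blocked edges always fail. An edge with label $(\xi,a)$ and weight $w$ becomes a chain of cost $w\,c_{\xi,a}$. A path without blocked edges then has cost
$$c_\pi=\sum_\xi\sum_a\mu_\xi(a)\,c_{\xi,a}.\tag{2}$$

Now fix a local cost $c_0$ with finite weights on $b\ge2$ bits. Consider $bn$ bits arranged in $b$ rows of length $n$. A *placement* $P$ partitions them into $n$ tuples, each with one bit from every row. Two bits in the same tuple are *partners*. Let $c_P$ be the sum of the copies of $c_0$ on the tuples of $P$, so that
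$$F(c_P)=nF(c_0),\qquad M(c_P)=nM(c_0).$$
A family of placements is *$\theta$-separated* if any two distinct members have at most $\theta n$ pairs of partners in common.

**Lemma 3.3.** *For every such $c_0$ and every $\eta>0$ there is a $\theta\in(0,1)$ with the following property for all $n$. If $\mu$ is a distribution on a $\theta$-separated family and $\max_P\mu(P)\le\theta$, then*
$$F\Big(\sum_P\mu(P)c_P\Big)\ge n\,(M(c_0)-\eta).$$

*Proof of Theorem 3.1.* Choose $c_0$ with $M(c_0)>\alpha F(c_0)$. We may take its weights to be finite. Indeed, truncating the weights at $B$ does not increase $F$. The truncated mean-field objectives are continuous on the compact set of product distributions and increase to the original objective as $B\to\infty$, so their minima converge to $M(c_0)$.

Write $F_0=F(c_0)$ and $M_0=M(c_0)$. Choose $\eta\in(0,1)$ with
$$(1-\eta)(M_0-\eta)>\alpha F_0.\tag{3}$$
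Take $\theta$ from Lemma 3.3, and take $s\le\eta\theta/2$ with $1/s$ a power of two. We fix $g$ last. For $N$ large in terms of $g$, the implied constants below do not depend on $g$.

We first construct a large separated family. Let $j=\lceil\theta n/b^2\rceil$. Between two given rows, a uniformly random placement shares at least $j$ partner pairs with a fixed placement with probability at most $\binom nj(n-j)!/n!=1/j!$. Thus each placement conflicts with at most a $b^2/j!$ fraction of all placements. Greedy selection finds a $\theta$-separated family of size at least $j!/b^2$ in time $n^{O(n)}$.

Apply Lemma 3.2, and let $n$ be least with $j!/b^2\ge|\Sigma|$. Then $n\ln n=O(N/g)$. Assign distinct members $P_a$ of the family to the symbols $a\in\Sigma$. Use $Q$ disjoint blocks of $bn$ hidden bits, and let $c_{\xi,a}$ be $c_{P_a}$ on block $\xi$. The number of bits is $k=Qbn$, so
$$k\log_2 k\le CN$$
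for a constant $C$ independent of $g$. Round the survival probabilities to rationals of $O(N)$ bits, so that the cost of every path changes by at most 1 in every state.

The blocks are independent, so $F$ of the cost (2) is a sum of nonnegative contributions, one from each block. If the formula is satisfiable, some path has $F\le QnF_0+1$. Otherwise, consider any path without blocked edges. By Markov's inequality, at most a fraction $2s/\theta\le\eta$ of the blocks have $\max_a\mu_\xi(a)>\theta$. Lemma 3.3 applies to the other blocks and gives
$$F\ge(1-\eta)Qn(M_0-\eta)-1.$$

By (3), evaluating a path of reliability at least $OPT^\alpha$ decides the formula when $N$ is large. The evaluation takes time $2^{O(k)}\mathrm{poly}$, and $k=o(N)$. An algorithm as in the theorem, with a polynomial of degree $u\ge1$, would therefore decide 3-SAT in time $2^{(C\kappa+O(u/g))N}$. Taking $\kappa=\zeta/(2C)$, and then $g$ large, contradicts ETH.

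Finally, suppose $\alpha<\beta_r$. Take $c_0=B\mathbf 1_T$ for a term $T$ with $r$ literals, and redefine $F_0=-\ln(1-2^{-r})$. For large $B$ we have $M_0>\alpha F_0$, since $M_0\to\ln2$. Carry out the construction, and raise every positive term weight to infinity. This gives a zero-one network. In the satisfiable case some path has $F=QnF_0$. In the unsatisfiable case the costs have only increased, so the same lower bound holds. □

We now prove the two lemmas.

*Proof of Lemma 3.2.* We describe a game between a prover and a verifier whose moves are public and random. It combines the arithmetization of [Babai et al., 1991] with a test for interleaved Reed–Solomon codes, as in [Ames et al., 2017].

We use the sum-check protocol [Lund et al., 1992]. Consider a polynomial over a field $\mathbb K$ with $v$ variables and degree at most 2 in each. The protocol checks a claimed value of its sum over $\{0,1\}^v$ by exchanging $O(v)$ field elements and evaluating the polynomial once, at the end. It always accepts an honest proof of a true claim. It accepts a false claim with probability at most $2v/|\mathbb K|$.

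Identify $[Q]$ with the field $\mathbb F$ of order $Q$, and take an extension $\mathbb K$ with $N^4\le|\mathbb K|\le QN^4$. Let $\Sigma=\mathbb F^\ell$, where $\ell=\lceil N/(g\log_2Q)\rceil$. Identify $z=(z_0,\dots,z_{g-1})\in\Sigma^g$ with a bit string, linearly over $\mathbb F_2$, and read its first $N$ bits as a truth assignment. For any $g$-tuple $y$, write $y(\xi)=\sum_jy_j\xi^j$. An honest prover holds a satisfying $z$. The game has four steps.

1. The verifier picks $\omega\in\mathbb K$. This defines the $\mathbb F$-linear map $\psi(a)=\sum_{i=1}^{\ell}a_i\omega^i$ on $\Sigma$. The prover sends $y\in\mathbb K^g$, honestly $y_j=\psi(z_j)$.

2. The verifier picks $\rho\in\mathbb K$. The players run sum-check on the claim
$$\sum_m\rho^m\,[z\text{ violates clause }m]=0,$$
postponing the final evaluation. To put the claim in the required form, index the variables by binary strings and let $\tilde z$ be the multilinear extension of the assignment. The left side is a sum, over three variable indices $v_i$ and three sign bits $\sigma_i$, of $W(v,\sigma)\prod_{i=1}^3(\tilde z(v_i)+\sigma_i)$. Here $W$ is multilinear and known to the verifier. The final evaluation therefore needs three values of $\tilde z$.

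3. Each of the $O(\log N)$ bits of these values is an $\mathbb F_2$-linear function of $z$. It thus has the form $\sum_j\operatorname{Tr}\langle u_j,z_j\rangle$, where $u_j\in\Sigma$ and $\operatorname{Tr}$ is the trace from $\mathbb F$ to $\mathbb F_2$. Let $\Lambda(a)$ list $\langle u,a\rangle$ for all vectors $u$ that occur. The prover sends a tuple $y'$, honestly $y'_j=\Lambda(z_j)$. The verifier computes the three values from $y'$, and rejects unless sum-check accepts.

4. The verifier picks $\xi\in\mathbb F$. The prover names $a\in\Sigma$, honestly $a=z(\xi)$. The verifier rejects unless $\psi(a)=y(\xi)$ and $\Lambda(a)=y'(\xi)$.

The moves before the last use $O(\log^2N)$ bits in total, so the game tree has $2^{N/g+o(N)}$ nodes. Convert it to a graph by composing the children of a verifier node in series and the children of a prover node in parallel. A rejecting leaf becomes a blocked edge. An accepting leaf becomes an edge labelled $(\xi,a)$, whose weight is $Q$ times the probability of the verifier's moves leading to it.

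Paths without blocked edges correspond to prover strategies that are never rejected, and $\mu_\xi$ is the distribution of the final answer given $\xi$. The honest strategy proves property 1.

For property 2, suppose the formula is unsatisfiable and fix a strategy that is never rejected. Let $a_\xi$ maximize $\mu_\xi$. We must show that the final answer equals $a_\xi$ with probability at most $2s$.

Call $z$ a *candidate* if $z(\xi)=a_\xi$ for at least $g$ values of $\xi$. By interpolation there are at most $2^Q$ candidates. Two distinct symbols collide under $\psi$ with probability at most $\ell/|\mathbb K|$. So, with probability $1-o(1)$, the map $\psi$ separates $z(\xi)$ from $a_\xi$ for every candidate $z$ and every $\xi$ at which they differ. Fix such an $\omega$, and let
$$A=\{\xi:\psi(a_\xi)=y(\xi)\}.$$
The prover can answer $a_\xi$ only if $\xi\in A$. If $|A|<g$, this has probability less than $g/Q=s$.

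Otherwise, interpolate a candidate $z$ through $g$ points of $A$. The polynomials $\sum_j\psi(z_j)\xi^j$ and $y(\xi)$ agree at $g$ points, so they are equal. By the choice of $\omega$, it follows that $a_\xi=z(\xi)$ for all $\xi\in A$.

This $z$ is determined before step 2, and it violates a clause. There are $O(N^3)$ distinct clauses, so the claim in step 2 is false for $z$ with probability $1-o(1)$. Whenever $y'_j=\Lambda(z_j)$ for all $j$, the verifier performs the true sum-check for $z$. The verifier always accepts, so this event has probability $o(1)$. Outside it, $y'(\xi)=\Lambda(z(\xi))$ for fewer than $g$ values of $\xi$, and only for these can the prover answer $a_\xi$. The total probability is at most $s+o(1)\le2s$. □

*Proof of Lemma 3.3.* Let $\bar c=\sum_P\mu(P)c_P$, let $q$ attain the minimum in (1) for $\bar c$, and let $X\sim q$. Fix $\epsilon\in(0,1/2)$. We will reveal a few bits of $X$ so that a typical tuple becomes nearly independent.

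Let $R$ contain each coordinate independently with probability $t$, and put $I_{uv}=\mathbb E_R\,I(X_u;X_v\mid X_R)$. The function $\phi(t)=\sum_u\mathbb E_R\,H(X_u\mid X_R)$ takes values in $[0,bn]$. Differentiating with respect to each inclusion probability gives
$$-\phi'(t)=\sum_{u,v}\mathbb E_R\,I(X_u;X_v\mid X_{R\setminus\{v\}})\ge\sum_{u,v}I_{uv}.$$
We can therefore fix $t\in[\epsilon,2\epsilon]$ with $\sum_{u,v}I_{uv}\le bn/\epsilon$.

Let $Z=(R,X_R)$. Let $q_Z$ be the distribution of $X$ given $Z$, and let $q_Z^\times$ be the product of its marginals. Passing to this product cannot decrease entropy, so
$$\mathbb E\,D(q_Z^\times)\le\mathbb E\,D(q_Z)=D(q)+\mathbb E_R\,H(X_R)\le D(q)+2\epsilon bn.\tag{4}$$

For a tuple $e=(e_1,\dots,e_b)$, let $J_e$ be the expected relative entropy of the marginal of $q_Z$ on $e$ with respect to that of $q_Z^\times$. The chain rule gives
$$J_e=\sum_{i<j}\mathbb E_R\,I\big(X_{e_i};X_{e_j}\mid X_{R\cup\{e_1,\dots,e_{i-1}\}}\big)\le\epsilon^{-b}\sum_{i<j}I_{e_ie_j}.$$
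The inequality holds because $R\cup S$ is distributed as $R$ conditioned on $S\subseteq R$, an event of probability at least $\epsilon^b$ when $|S|\le b$.

Let $w_{uv}$ be the probability under $\mu$ that $u$ and $v$ are partners. Then $\sum_{\{u,v\}}w_{uv}^2$ is the expected number of partner pairs shared by two independent placements. These placements coincide with probability at most $\theta$, so
$$\sum_{\{u,v\}}w_{uv}^2\le\theta n+\theta\binom b2n\le\theta b^2n.$$
Choose $P\sim\mu$ and then a uniform tuple $e$ of $P$. By Cauchy–Schwarz and $I_{uv}\le1$,
$$\mathbb E\,J_e\le\frac{\epsilon^{-b}}n\sum_{\{u,v\}}w_{uv}I_{uv}\le\epsilon^{-b}\sqrt{\theta b^3/\epsilon}.$$
Choose $\theta$ so that this is at most $\epsilon^2$. By the inequalities of Pinsker and Jensen, the two marginals on $e$ are then at average total variation distance at most $\epsilon$. With $B=\max c_0$, we obtain
$$\mathbb E_Z\,\mathbb E_{q_Z^\times}\bar c\le\mathbb E_q\bar c+\epsilon Bn.\tag{5}$$

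Every product distribution $q'$ satisfies $\mathbb E_{q'}c_P+D(q')\ge nM(c_0)$ for each $P$, and hence the same inequality with $\bar c$ in place of $c_P$. Adding (4) and (5) now gives
$$nM(c_0)\le F(\bar c)+\epsilon(B+2b)n.$$
It suffices to take $\epsilon\le\eta/(B+2b)$. □

### 3.2 STRONGER GUARANTEES AND RARE EVENTS

A local cost has $\Theta(k^r)$ coefficients. The algorithm of Section 4.2 avoids a running time exponential in this number. The next theorem shows that it needs both the form of the guarantee and the balance of the prior to do so.

**Theorem 3.4.** *Assume ETH and fix $r\ge2$. For each of the following tasks there is a $\kappa>0$ such that no algorithm performs it in time $2^{\kappa k^r}\mathrm{poly}$, even on zero-one networks:*

*(a) for a fixed $\gamma\in(0,1]$, finding a path of reliability at least $\gamma\cdot OPT$ under the fair prior;*

*(b) for a fixed $\alpha\ge1$, finding a path of reliability at least $OPT^\alpha$ when the bits are independent and each equals 1 with probability $k^{-2}$.*

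*Proof.* Let $L$ be a large integer constant, let $A=4^L$, and apply Lemma 3.2 with $s\le1/(4L)$. Put $n=\lceil\log_2|\Sigma|\rceil$. A random word in $[A]^n$ agrees with a given word in more than $n/L$ positions with probability at most $2^nA^{-n/L}=2^{-n}$. By greedy selection, in time $2^{O(n)}$, we may thus identify $\Sigma$ with a set of words that pairwise agree in at most $n/L$ positions.

Use $r$ groups of $m=\lceil(QnA)^{1/r}\rceil$ hidden bits. Then $k^r=O(N)$, with a constant independent of $g$. Call a term *transversal* if it has one positive literal from each group. Give each triple $(\xi,i,v)\in[Q]\times[n]\times[A]$ its own transversal term. To *forbid* a term is to give it infinite weight.

(a) Let $c_{\xi,a}$ forbid all triples $(\xi,i,v)$ with $v\ne a_i$. Prepend a chain that forbids two ones in the same group, and forbids all unassigned transversal terms. A path without blocked edges survives in one state for each triple it does not forbid. It also survives in $(m+1)^r-m^r=o(Qn)$ states in which some group is all zero, and in no other states.

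If the formula is satisfiable, some path leaves $Qn$ triples unforbidden. Otherwise, at most a fraction $2s\le1/L$ of the $\mu_\xi$ are point masses, and every other $\xi$ leaves at most $n/L$ triples. At most $2Qn/L$ triples remain in total. Take $L>2/\gamma$.

(b) Let $c_{\xi,a}$ forbid the triples $(\xi,i,a_i)$. A path without blocked edges that forbids $t$ distinct triples fails with probability between $tk^{-2r}(1-k^{-2})^k$ and $tk^{-2r}$. Since $t\le k^r$, it has $F=(1+o(1))\,tk^{-2r}$.

If the formula is satisfiable, some path has $t=Qn$. Otherwise, at most a fraction $2sL\le1/2$ of the $\mu_\xi$ are supported on fewer than $L$ symbols. Every other $\xi$ contributes at least $Ln-\binom L2n/L\ge Ln/2$ triples, so $t\ge LQn/4$. Take $L>4\alpha$.

In both cases, evaluating the returned path decides the formula, and $k=o(N)$. We choose $\kappa$ and then $g$ as in Theorem 3.1. □

### 3.3 BOUNDS ON THE MEAN-FIELD RATIO

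**Proposition 3.5.** *We have $\beta_r\le\alpha_r\le3\cdot2^r$.*

*Proof.* The lower bound was noted in Section 2. Let $\alpha=3\cdot2^r$ and $\lambda=1-1/\alpha$. We prove $\mathbb E\,e^{-c}\le e^{-M(c)/\alpha}$ by induction on the number of nonempty terms of $c$. The claim is clear if $c$ is constant, which includes the case $M(c)=\infty$.

Otherwise, take a nonempty term $T$ of $c$. Let $t=e^{-c_T}$, and let $c'$ be $c$ with $T$ removed. Then
$$e^{-c}=t\,e^{-c'}+(1-t)\,\mathbf 1_{\neg T}\,e^{-c}.$$
Partition $\neg T$ into subcubes according to the position $i$ of the first false literal of $T$. The $i$th subcube fixes $i$ bits. Let $c_i$ be the restriction of $c$ to it. The costs $c'$ and $c_i$ have fewer nonempty terms than $c$, and
$$M(c)\le M(c')+c_T,\qquad M(c)\le M(c_i)+i\ln2.$$
By induction,
$$\mathbb E\,e^{-c}\le e^{-M(c)/\alpha}\Big(t^\lambda+(1-t)\sum_{i=1}^r2^{-i\lambda}\Big).$$
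Since $2^{i/\alpha}\le1+i/\alpha$ for $i\le r$, the sum is at most $1-2^{-r}+2/\alpha=\lambda$. By concavity, $t^\lambda\le1-\lambda(1-t)$. The factor in parentheses is therefore at most 1. □

In a zero-one network, the survival of a path is an $r$-CNF formula $\Phi$ in the hidden bits. Here we can find the exact constant. Let $\tau(\Phi)$ be the least number of variables that must be fixed to make a literal true in every clause, with $\tau=\infty$ if $\Phi$ is unsatisfiable. That $\tau$ is small for formulas with many solutions is due to [Hirsch, 1998]. We need the following sharp form.

**Lemma 3.6.** *Every $r$-CNF formula without tautological clauses satisfies $\Pr[\Phi]\le(1-2^{-r})^{\tau(\Phi)}$.*

*Proof.* Write $\gamma=1-2^{-r}$ and $\tau=\tau(\Phi)$. By induction on the number of variables, we prove the lemma together with the following statement: if $\Phi$ has a clause with at most $w\le r$ literals, then
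$$\Pr[\Phi]\le(1-2^{-w})\,\gamma^{\tau-1}.\tag{6}$$
The lemma is trivial for a formula without clauses, and otherwise follows from (6). Inequality (6) is trivial for an unsatisfiable formula.

So take a literal $\ell$ of the given clause, and let $\Phi_1$ and $\Phi_0$ result from making it true and false. Both have $\tau(\Phi_i)\ge\tau-1$, and $\Phi_0$ has a clause with at most $w-1$ literals.

If $\neg\ell$ does not occur in $\Phi$, any partial assignment satisfying all clauses of $\Phi_0$ also satisfies those of $\Phi$. Then $\tau(\Phi_0)\ge\tau$, and
$$\Pr[\Phi]\le\tfrac12\gamma^{\tau-1}+\tfrac12(1-2^{1-w})\gamma^{\tau-1}=(1-2^{-w})\gamma^{\tau-1}.$$
If $\neg\ell$ does occur, then $\Phi_1$ has a clause with at most $r-1$ literals. Applying (6) to both restrictions gives
$$\Pr[\Phi]\le(1-2^{-r}-2^{-w})\,\gamma^{\tau-2}\le(1-2^{-w})\,\gamma^{\tau-1}.\qquad\square$$

## 4 ALGORITHMS

In this section we show that Theorem 3.1 is tight, both in the range of $\alpha$ and in the running time. We may assume that $OPT>0$.

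For a fixed distribution $q$, the quantity $\mathbb E_qc_\pi$ is additive over the edges of $\pi$. The dynamic program of [Chang and Amir, 2007, Proposition 3.3] therefore finds a path $\pi_q$ minimizing it. By (1),
$$F(c_{\pi_q})\le\mathbb E_qc^*+D(q).\tag{7}$$
Each algorithm below computes $\pi_q$ for a list of distributions and returns the most reliable of these paths. For each listed $q$, the probabilities of terms have a common denominator of size $O(\log k)$. Path lengths can thus be compared exactly in polynomial time, by comparing products of rationals.

### 4.1 ABOVE THE THRESHOLD

#### 4.1.1 Zero-One Networks

**Proposition 4.1.** *In a zero-one network with a fair prior, a path of reliability at least $OPT^{\beta_r}$ can be found in time $2^{O(k)}\mathrm{poly}$.*

*Proof.* List the uniform distributions on the $3^k$ subcubes. By Lemma 3.6, an optimal path survives throughout a subcube that fixes $\tau$ bits, where $OPT\le(1-2^{-r})^\tau$. For this subcube, (7) gives reliability at least $2^{-\tau}\ge OPT^{\beta_r}$. □

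#### 4.1.2 General Networks

**Proposition 4.2.** *For a fair prior and any fixed $\alpha>\alpha_r$, a path of reliability at least $OPT^\alpha$ can be found in time $2^{O(k)}\mathrm{poly}$.*

*Proof.* Choose $\epsilon\in(0,1/2)$ with $(1-2\epsilon)^{-r}\alpha_r\le\alpha$. Choose an even integer $m$ such that $h$ varies by at most $2\epsilon^3$ on intervals of length $1/m$. List the $(m+1)^k$ product distributions whose marginals are multiples of $1/m$.

Consider a product distribution attaining $M(c^*)$, with marginals $u_i$. Its relative entropy is $\sum_i(\ln2-h(u_i))$. If $|u_i-1/2|\le\epsilon$, replace $u_i$ by $1/2$. This removes the $i$th summand and multiplies the probability of either literal by at most $(1-2\epsilon)^{-1}$.

Round every other $u_i$ independently to a neighboring multiple of $1/m$, preserving its mean. The expected probability of each term is unchanged by this step. Each affected summand was at least $2\epsilon^2$, so it grows by a factor of at most $1+\epsilon$. Some listed $q$ therefore satisfies
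$$\mathbb E_qc^*+D(q)\le(1-2\epsilon)^{-r}M(c^*)\le\alpha F(c^*),$$
and (7) completes the proof. □

### 4.2 ARBITRARY EXPONENTS

Below the threshold we must list distributions with correlations. We will use empirical distributions of $O(\log k)$ states. The difficulty is that so few samples cannot estimate a rare term, although that term may have a very large weight. The next lemma removes rare terms at little cost.

Call a term $T$ *null* for $q$ if $q(T)=0$. Call $q$ *$\eta$-clean* if every term is either null or has probability at least $\eta$.

**Lemma 4.3.** *For every $r$, $\delta>0$ and $\epsilon\in(0,1)$ there is an $\eta>0$, independent of $k$, with the following property. If the prior is $\delta$-balanced, then every distribution $q$ is a mixture $\sum_zw_zq_z$ of $\eta$-clean distributions with*
$$\sum_zw_zD(q_z)\le\frac{D(q)}{1-\epsilon}.$$

*Proof.* Put $\lambda_0=\epsilon\delta^r$ and $\eta_0=1/2$. For $j=1,\dots,r$ in turn, define
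$$P_j=\Big\lceil\frac2{\eta_{j-1}\lambda_{j-1}}\Big\rceil,\qquad\Delta_j=2\,j!\,P_j^{\,j}+2,\qquad\lambda_j=\frac{\lambda_{j-1}}{4r\Delta_j},$$
and choose $0<\eta_j\le\eta_{j-1}$ with $h(\eta_j)\le\lambda_j/4$. Summing a geometric series gives
$$r\sum_{i>j}\Delta_i\lambda_i\le\lambda_j/2\qquad(0\le j\le r).\tag{8}$$
We will take $\eta=\eta_r$.

*A potential.* A family of null terms is *admissible* if no member contains another, and each variable occurs in at most $\Delta_j$ members of size $j$, for every $j$. Its weight is $\sum_T\lambda_{|T|}$. Let $\Gamma(q)$ be the largest weight of an admissible family for $q$. Conditioning keeps null terms null, so it never decreases $\Gamma$.

We claim that $\Gamma(q)\le\epsilon D(q)$. In an admissible family, take a maximal collection of members on disjoint variables, and let $\nu$ be its size. Every member meets one of these at most $r\nu$ variables, so by (8) the weight is at most $\nu\lambda_0/2$. By balance, the prior probability that all $\nu$ terms are false is at most $(1-\delta^r)^\nu$. As $q$ is supported on this event, $D(q)\ge\nu\delta^r$. The claim follows.

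*Splitting.* If $0<q(T)<1$, we may split $q$ into its conditional distributions given $T$ and given $\neg T$. This raises the average of $D$ by exactly $h(q(T))$. Call the split *profitable* if it raises the average of $\Gamma$ by at least as much.

Perform profitable splits on the components until none is possible. The process ends because supports shrink. The average of $D-\Gamma$ never increases, so the final mixture satisfies $(1-\epsilon)\sum_zw_zD(q_z)\le D(q)$. It remains to show that a distribution $q$ with no profitable split is clean.

*Cleanness.* Fix an admissible family $\mathcal F$ of maximum weight for such a $q$. We prove two statements by induction on $j$:

- $(A_j)$ Each variable occurs in at most $\Delta_j-2$ members of $\mathcal F$ of size $j$.
- $(B_j)$ Each non-null term of size $j$ has probability at least $\eta_j$.

We use the following exchange. Let $q'$ be $q$ or a conditioning of $q$. Suppose that $S_1,\dots,S_t$ are null for $q'$, that no two share a literal, and that none contains a member of $\mathcal F$. Suppose also that $(A_{|S_i|})$ holds for each $i$. Delete the members of $\mathcal F$ that contain some $S_i$, and add the $S_i$. Each variable occurs in at most two of the $S_i$, so the new family is admissible for $q'$. The members deleted for $S_i$ are larger than $S_i$ and share a variable, so by (8) they weigh at most $\lambda_{|S_i|}/2$. Therefore
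$$\Gamma(q')\ge\Gamma(q)+\tfrac12\sum_i\lambda_{|S_i|}.\tag{9}$$

Assume both statements for sizes below $j$. No proper subterm of a member of size $j$ is null. Indeed, such a subterm contains no member of $\mathcal F$, so (9) would apply to it with $q'=q$, which is impossible.

Suppose $(A_j)$ fails. Then some literal lies in more than $j!P_j^{\,j}$ members of size $j$. In particular $j\ge2$. The sunflower lemma [Erdős and Rado, 1960] states that more than $j!(P-1)^j$ sets of size $j$ include $P$ sets whose pairwise intersections are all equal. We thus obtain members $K\cup S_1,\dots,K\cup S_{P_j}$, where $K$ and the $S_i$ are nonempty and pairwise disjoint sets of literals.

The terms $K$ and $S_i$ are proper subterms of members, so they are not null. Hence $q(K)\ge\eta_{j-1}$, and no $S_i$ contains a member of $\mathcal F$. Given $K$, all the $S_i$ become null, which also shows that $q(K)<1$. By (9), splitting on $K$ raises the average of $\Gamma$ by at least
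$$\eta_{j-1}P_j\lambda_{j-1}/2\ge1>h(q(K)).$$
This split is profitable, a contradiction. So $(A_j)$ holds.

Suppose $(B_j)$ fails for a term $T$, so that $0<q(T)<\eta_j$. Then $T$ contains no member of $\mathcal F$, and it becomes null given $\neg T$, an event of probability at least $1/2$. By (9), splitting on $T$ raises the average of $\Gamma$ by at least $\lambda_j/4\ge h(q(T))$. This is again a contradiction. □

The algorithm is now as follows. Choose $\epsilon\in(0,1)$ with $(1+\epsilon)/(1-\epsilon)^2\le\alpha$, take $\eta$ from Lemma 4.3, and let
$$m=\big\lceil3\epsilon^{-2}\eta^{-1}\ln\big(4(2k+1)^r\big)\big\rceil=O(\log k).$$

1. Enumerate all $2^{mk}$ sequences of $m$ hidden states.
2. For the empirical distribution $\hat q$ of each sequence, compute $\pi_{\hat q}$.
3. Return the most reliable path found.

**Theorem 4.4.** *Fix $r$, $\delta>0$ and $\alpha>1$. For every network with a $\delta$-balanced prior, this algorithm finds a path of reliability at least $OPT^\alpha$ in time $k^{O(k)}\mathrm{poly}$.*

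*Proof.* The running time follows from $m=O(\log k)$. Apply Lemma 4.3 to a minimizer of (1) for $c^*$. By averaging over the components, some $\eta$-clean $q$ satisfies
$$\mathbb E_qc^*+D(q)\le F(c^*)/(1-\epsilon).$$

Draw $m$ independent states from $q$. A null term holds in none of them. For any other term $T$, the Chernoff bound gives
$$\Pr\big[\,|\hat q(T)-q(T)|>\epsilon q(T)\,\big]\le2e^{-\epsilon^2\eta m/3}.$$
There are at most $(2k+1)^r$ terms, so some enumerated sequence estimates all of them within a factor $1\pm\epsilon$. Term weights are nonnegative. For this sequence, every local cost $c$ therefore satisfies
$$(1-\epsilon)\,\mathbb E_qc\le\mathbb E_{\hat q}c\le(1+\epsilon)\,\mathbb E_qc.$$
For $\pi=\pi_{\hat q}$ we conclude that
$$F(c_\pi)\le\mathbb E_qc_\pi+D(q)\le\frac{1+\epsilon}{1-\epsilon}\,\mathbb E_qc^*+D(q)\le\alpha F(c^*).\qquad\square$$

## 5 CONCLUSION

In this paper we have measured how far local dependence on many hidden variables can be exploited. For balanced priors, it reduces the cost of the guarantee $OPT^\alpha$ from doubly exponential in $k$ to $k^{O(k)}$. For fair bits, and under ETH, the best dependence on $k$ is $k^{\Theta(k)}$ when $1<\alpha<\alpha_r$, and at most single exponential when $\alpha>\alpha_r$. In this sense no single-exponential algorithm improves on naive mean field in the worst case.

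For zero-one networks the threshold is exactly $\beta_r$, and it is attained. For general networks we have proved only $\beta_r\le\alpha_r\le3\cdot2^r$, and we have not settled the case $\alpha=\alpha_r$. It would be interesting to know whether $\alpha_r=\beta_r$, and how the constant in the exponent of $k^{\Theta(k)}$ grows as $\alpha$ approaches 1.
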